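\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}

\title{Global KL Guarantees Without a Parameter Bound:\\ Certainty Equivalence with a Non-Dini Update Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karafyllis, Aslanidis and Krstic obtained KL estimates for the regulated state of time-invariant adaptive systems without persistency of excitation. Their plants are matched or in strict feedback form, and their estimate is exact only in a ball of parameters chosen by the designer. We remove both restrictions. Let the plant be smooth and affine in a parameter that ranges over an open convex set, possibly the whole space. Suppose that a nominal feedback, smooth in the state and the parameter, is globally asymptotically and locally exponentially stabilizing when the parameter is known. We construct a continuous, time-invariant, finite-dimensional identifier with which this same feedback achieves Uniform Global Asymptotic Output Stability for every parameter value, from all initial states of the plant and the controller. The estimate can be made exponential, with any decay rate that all nominal linearizations exceed. The identifier is smooth except on the equilibrium set, where the update law vanishes so slowly that Dini's condition fails. This threshold is sharp: for a scalar linear plant, no controller with locally linearly bounded feedback and filters and with a Dini update law gives uniform attractivity for all parameters. A $C^\infty$ version of the controller gives the exponential estimate up to a residual that can be made arbitrarily small on compact sets of parameters and initial states.
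\end{abstract}

\section{Introduction}
A standard adaptive regulator drives the plant state to zero but gives no deadline. Its equilibria form a continuum, some of them are unstable, and a solution that starts near an unstable one can wait arbitrarily long before it bursts \cite{K96}. A KL estimate excludes this behaviour. The following approaches to such estimates are known.
\begin{enumerate}
\item[i)] Persistency of excitation (PE) gives uniform asymptotic stability in tracking problems \cite{MQM}. It is unavailable when the regressor vanishes at the target.
\item[ii)] Nonlinear damping gives KL estimates for bounded sets of parameters, semi-globally in \cite{KC} and globally in \cite{KAK}. In \cite{KAK} the plant is matched or in parametric strict feedback form. The estimate is exact for $|\theta|\le\sqrt r$, where $r$ is a design constant, and otherwise has a residual that grows with $|\theta|$. See \cite{KK24,CKW} for related work on output stability in robust adaptive control.
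\item[iii)] Gains that grow without bound in time give exponential regulation of strict feedback systems \cite{SZK}.
\item[iv)] Regulation-triggered batch least squares \cite{KK18,KKK20} gives KL estimates for general linearly parameterized plants. These controllers are hybrid, and their identifier works on a true record of the past trajectory.
\item[v)] For discrete-time linear plants with parameters in a known compact set, the projection algorithm without a constant in its denominator gives exponential estimates \cite{MS}. This update law is discontinuous at the origin.
\end{enumerate}
For plants without triangular structure, the classical non-hybrid designs use matching or growth conditions even for global convergence \cite{PP,PBPJ}. A scaling of the adaptation rate is proposed for such plants in \cite{LS}. These works do not provide KL estimates.

This paper starts from the question left by \cite{KAK}: can a time-invariant, non-hybrid controller with bounded states give an exact KL estimate for \emph{every} value of the parameter? We show that a continuous one can, and that no matching, triangularity or growth condition is needed. We assume that the plant is smooth and affine in the parameter, that the parameter set is open and convex, and that a smooth nominal feedback is globally asymptotically and locally exponentially stabilizing.

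The design in \cite{KAK} strengthens the feedback and essentially keeps the update law. We keep the feedback and change the update law in two ways. Near the origin, the speed of adaptation vanishes like a function $\gamma$ with $\int_0^1 r^{-1}\gamma(r)\,dr=+\infty$. A solution that leaves the origin must then learn while it is still small. Far from the origin, stored data are given more weight when the state sets new records, and are discounted beforehand so that an arbitrary initial memory does no harm. Linear algebra then limits the number of records.

Several ingredients are borrowed. The filters and the stored Gram matrix go back to \cite{Kr}; see also \cite{KKK}. Dynamic normalization is classical \cite{IS}. Reuse of stored data is the idea of concurrent learning \cite{CJ}, and convex potentials in update laws appear in \cite{BS}. The observation that $p$ parameters allow only $p$ independent corrections is from \cite{KKK20}, the benefit of scale-free adaptation is from \cite{MS}, and the use of two Lyapunov-like functions follows \cite{KAK}.

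Section~\ref{sec:main} contains the controller and the main results. Section~\ref{sec:dini} shows that its regularity cannot be improved. Section~\ref{sec:ex} gives examples and Section~\ref{sec:proofs} gives all proofs.

\section*{Notation and notions}
A prime denotes transposition, $|\cdot|$ is the Euclidean (for matrices, Frobenius) norm, and gradients are columns. The classes $K_\infty$ and $KL$ are the usual ones. By $\mathbb S^{p+1}$ we denote the open cone of symmetric positive definite matrices of order $p+1$.

A forward complete system with unique solutions and an equilibrium at the origin is \emph{Uniformly Globally Asymptotically Output Stable} (UGAOS) \cite{KAK} if three properties hold. The output is uniformly bounded for bounded sets of initial states, it stays arbitrarily small for sufficiently small initial states, and it tends to zero uniformly on bounded sets of initial states.

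\begin{defin}
A \emph{gain function} is a non-increasing function $N\in C^\infty((0,+\infty);[1,+\infty))$ for which $\gamma(r):=rN(r)$ is non-decreasing and tends to $0$ as $r\to0^+$.
\end{defin}

We use the following two conditions, of which the second implies the first:
\begin{align}
&\int_0^1\frac{\gamma(r)}{r}\,dr=+\infty, \tag{D}\label{D}\\
&\lim_{r\to0^+}\gamma(r)\ln(1/r)=+\infty. \tag{E}\label{E}
\end{align}
The gain function $N(r)=1+r^{-1}(\ln(3+1/r))^{-1/2}$ satisfies both. Standard update laws correspond to $N\equiv1$, which satisfies neither.

\section{Systems with a nominal stabilizer}\label{sec:main}
Consider the system
\begin{equation}\label{plant}
\dot x=f(x,u)+\Phi(x,u)\theta,\qquad x\in\R^n,\ u\in\R^l,\ \theta\in\Theta,
\end{equation}
where $f,\Phi$ are $C^\infty$ with $f(0,0)=0$, $\Phi(0,0)=0$. The unknown vector $\theta$ is constant and $\Theta\subseteq\R^p$ is non-empty, open and convex. The case $\Theta=\R^p$ is allowed.

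\begin{assumption}\label{A}
There exist $k\in C^\infty(\R^n\times\Theta;\R^l)$ with $k(0,\theta)=0$ and a constant $\omega\ge0$ such that, for every $\theta\in\Theta$, the origin is globally asymptotically stable for
\begin{equation}\label{nom}
\dot x=F(x,\theta):=f(x,k(x,\theta))+\Phi(x,k(x,\theta))\theta
\end{equation}
and all eigenvalues of $\frac{\partial F}{\partial x}(0,\theta)$ have real part less than $-\omega$.
\end{assumption}

Assumption~\ref{A} concerns only the problem with known parameter. With $\omega=0$ it asks for no uniformity in $\theta$. We need two preliminary facts.

\begin{lem}\label{lem:psi}
There is $\psi\in C^\infty(\Theta)$ with $\min\psi=0$ and $\nabla^2\psi\ge I$ whose sublevel sets are compact. Put
\[
D(\theta,\hth):=\psi(\theta)-\psi(\hth)-\nabla\psi(\hth)'(\theta-\hth)\ \ge\ \tfrac12|\theta-\hth|^2 .
\]
If $\theta$ ranges over a compact subset of $\Theta$ and $D(\theta,\hth)$ is bounded, then $\hth$ stays in a compact subset of $\Theta$.
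\end{lem}

For $\Theta=\R^p$ one can take $\psi(\theta)=|\theta|^2/2$.

\begin{lem}\label{lem:nom}
Suppose that Assumption~\ref{A} holds. Let $K\subset\Theta$ be compact and convex and let $R\ge1$.
\begin{enumerate}
\item[(a)] There are $\bar R>R$ and $\mu>0$ such that every $C^1$ curve $(z,\vartheta):[t_0,t_1]\to\R^n\times K$ with $|z(t_0)|\le R$, $|\dot\vartheta|\le\mu$ and $|\dot z-F(z,\vartheta)|\le\mu$ satisfies $|z(t)|<\bar R$ on $[t_0,t_1]$.
\item[(b)] There are $b\in(0,1/5]$, $C\ge1$ and $U\in C^\infty(\R^n\times\Theta)$ such that, for $|z|\le R$ and $\vartheta\in K$,
\[
C^{-1}|z|^2\le U\le C|z|^2,\quad |\nabla_zU|\le C|z|,\quad |\nabla_\vartheta U|\le C|z|^2,\quad (\nabla_zU)'F\le-(2\omega+5b)U .
\]
\end{enumerate}
\end{lem}

We now describe the controller. Fix a gain function $N$ and a constant $\epsilon\in[0,1]$; the main case is $\epsilon=0$. Let $\lambda_0:=1+2\omega$. Let $h(y):=y\exp(-1/y)$ for $y>0$ and $h(y):=0$ for $y\le0$, so that $h$ is $C^\infty$ and $h(y)\ge y-1$. The design involves three $C^\infty$ functions
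\[
a:[1,+\infty)\to(0,1],\qquad \alpha,\beta:[1,+\infty)\to[0,+\infty),
\]
which are constructed in Section~\ref{sec:constr} and do not depend on $\theta$ or $\epsilon$. The controller is
\begin{align}
u&=k(x,\hth),\label{c1}\\
\dot\xi&=\lambda(x-\xi)+f(x,u),\qquad \dot\Omega=-\lambda\Omega+\Phi(x,u),\qquad \dot q=\lambda(m-2q),\label{c2}\\
\dot s&=v:=\big(1+|f(x,u)|^2+|\Phi(x,u)|^2\big)\,h(|x|-s),\label{c3}\\
\dot S&=a(s)\,[\,\Omega\ \ \xi-x\,]'[\,\Omega\ \ \xi-x\,]+(\alpha(s)-\beta(s))\,vS,\label{c4}\\
\frac{d\hth}{dt}&=\big(\nabla^2\psi(\hth)+G\big)^{-1}\Big(a(s)N(m)\,\Omega'e-\alpha(s)\,v\,\nabla L(\hth)\Big).\label{c5}
\end{align}
Here $[\,\Omega\ \ \xi-x\,]$ is the matrix $\Omega$ with the column $\xi-x$ appended, and
\[
e:=x-\xi-\Omega\hth,\qquad X:=(x,\xi,\Omega),\qquad m:=\sqrt{q^2+|X|^4+\epsilon^2},\qquad \lambda:=\lambda_0+\beta(s)v .
\]
The stored loss is the non-negative quadratic function $L(\vartheta):=\frac12(\vartheta',1)S(\vartheta',1)'$. Its Hessian $G$ is the upper left $p\times p$ block of $S$. The expressions $N(m)\Omega'e$ and $N(m)|e|^2$ are set to zero when $m=0$. The state of the closed loop is
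\[
\chi=(x,\xi,\Omega,q,s,S,\hth)\in\X:=\R^n\times\R^n\times\R^{n\times p}\times\R\times(1,+\infty)\times\mathbb S^{p+1}\times\Theta ,
\]
and the output that we estimate is
\[
Y:=\big(|x|^2+|\xi|^2+|\Omega|^2+|q|\big)^{1/2}\ \ge\ |x| .
\]

The variable $s$ increases only when $|x|>s$, so it tracks the record of $|x|$. While $s$ crosses the support of $\beta$, the memory is discounted. While it crosses the support of $\alpha$, the stored data are replayed and their weight increases.

\begin{thm}\label{thm:1}
Suppose that Assumption~\ref{A} holds, and let $N$ be a gain function that satisfies \eqref{D}. There exist functions $a,\alpha,\beta$ as above such that the closed-loop system \eqref{plant}, \eqref{c1}--\eqref{c5} with $\epsilon=0$ has the following properties. In (ii)--(iv), $\C\subset\Theta\times\X$ is an arbitrary compact set and the statements refer to all solutions with $(\theta,\chi(0))\in\C$.
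\begin{enumerate}
\item[(i)] The right-hand side is continuous on $\X$ and $C^\infty$ where $Y>0$. Solutions are unique, and $\{Y=0\}$ is the set of equilibria.
\item[(ii)] The solutions exist for all $t\ge0$ and remain in a common compact subset of $\X$.
\item[(iii)] There is $\sigma\in KL$, depending on $\C$, such that
\begin{equation}\label{KL}
|x(t)|\le Y(t)\le\sigma(Y(0),t)\quad\text{for all }t\ge0 .
\end{equation}
\item[(iv)] If \eqref{E} holds, then for every $\kappa\in(0,1)$ there are $M>0$ and $\bar\omega>\omega$, depending on $\C$ and $\kappa$, such that
\begin{equation}\label{exp}
|x(t)|\le Y(t)\le M\exp(-\bar\omega t)\,Y(0)^\kappa\quad\text{for all }t\ge0 .
\end{equation}
\item[(v)] For every $\theta\in\Theta$, each equilibrium with $\hth=\theta$ is Lyapunov stable.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:2}
Suppose that Assumption~\ref{A} and \eqref{E} hold, and take $a,\alpha,\beta$ as in Theorem~\ref{thm:1}. For every $\epsilon\in(0,1]$ the closed loop is $C^\infty$, property (ii) holds, and $x(t)\to0$ along every solution. For every compact $\C\subset\Theta\times\X$ and $\kappa\in(0,1)$ there are $M>0$ and $\bar\omega>\omega$, independent of $\epsilon$, such that all solutions with $(\theta,\chi(0))\in\C$ satisfy
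\begin{equation}\label{prac}
|x(t)|\le Y(t)\le M\exp(-\bar\omega t)\,Y(0)^\kappa+M\epsilon^{\kappa/2}\quad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item[(a)] The controller does not depend on $\C$. Its state space is open and convex, hence diffeomorphic to a Euclidean space. In such coordinates, centred at an equilibrium, \eqref{KL} gives UGAOS with output $x$ for every $\theta\in\Theta$. It also shows that the equilibrium set is uniformly attractive on compact sets, without PE.
\item[(b)] No initialization is required. In particular, $S(0)$ may express great confidence in a wrong parameter. If $\xi,\Omega,q$ start at zero, then $Y(0)=|x(0)|$.
\item[(c)] A matched plant $\dot x=f(x)+g(x)(u+\varphi(x)'\theta)$ with $C^\infty$ data and $\varphi(0)=0$ satisfies Assumption~\ref{A} with $\Theta=\R^p$, provided that a $C^\infty$ feedback $k_0$ with $k_0(0)=0$ makes the origin of $\dot x=f+gk_0$ globally asymptotically and locally exponentially stable. Take $k=k_0-\varphi'\theta$.
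\item[(d)] Every parametric strict feedback system of \cite{KAK} satisfies Assumption~\ref{A} with $\Theta=\R^p$ and with any prescribed $\omega$. Indeed, for known $\theta$ the map $x\mapsto(x_1,\dot x_1,\dots,x_1^{(n-1)})$ is triangular, and its $i$-th component is affine in $x_i$ with a nowhere vanishing coefficient. It is therefore a global diffeomorphism, and feedback linearization assigns the eigenvalues.
\item[(e)] Since \eqref{c1} contains no damping, any constraint on the input values that the nominal feedback respects is preserved.
\end{enumerate}

Both theorems follow from the next two lemmas, which hold for every gain function. Define
\begin{equation}\label{w}
w:=N(m)|e|^2+\alpha(s)\,v\,\big(1+L(\hth)\big).
\end{equation}

\begin{lem}\label{lem:bd}
Under Assumption~\ref{A}, the functions $a,\alpha,\beta$ can be chosen so that the following holds. For every compact $\C\subset\Theta\times\X$ there are $C>0$ and a compact convex $K\subset\Theta$ such that, for all $\epsilon\in[0,1]$, every solution with $(\theta,\chi(0))\in\C$ is unique, exists for all $t\ge0$, and satisfies
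\[
\hth(t)\in K,\qquad Y(t)+s(t)\le C,\qquad \int_0^\infty w\,dt\le C .
\]
\end{lem}

\begin{lem}\label{lem:Z}
For the solutions in Lemma~\ref{lem:bd}, $X(t)\to0$. There are $b,C>0$, depending on $\C$ but not on $\epsilon$, such that $\int_0^\infty|X|^2dt\le C$ and such that along each solution there is a locally Lipschitz function $Z(t)$ with $C^{-1}Y^2\le Z\le CY^2$ and
\begin{equation}\label{Zineq}
\dot Z\le\Big(-(2\omega+b)+\frac{C\,w}{\gamma(Z)}\Big)Z\qquad\text{for almost all $t$ with } Z(t)>C\epsilon .
\end{equation}
If $\epsilon=0$, then also $\int_0^\infty Z\,dt\le C$.
\end{lem}

\section{Update laws satisfying the Dini condition}\label{sec:dini}
Consider the scalar plant $\dot x=\theta x+u$, $\theta\in\R$, with a controller of any finite dimension,
\begin{equation}\label{gen}
u=g_0(x,\zeta,\eta),\qquad\dot\zeta=g_1(x,\zeta,\eta),\qquad\dot\eta=g_2(x,\zeta,\eta).
\end{equation}
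Here $g_0,g_1,g_2$ are continuous, $\zeta$ collects the filter states (it may be absent) and $\eta$ collects the adapted states. Suppose that near some point $(0,0,\eta_0)$
\begin{equation}\label{mod}
|g_0|+|g_1|\le\Lambda\,(|x|+|\zeta|),\qquad|g_2|\le\Lambda\,\gamma(|x|+|\zeta|),
\end{equation}
where $\Lambda>0$ and $\gamma$ is continuous and non-decreasing with $\gamma(0)=0$. The controllers of \cite{KAK} satisfy \eqref{mod} with $\gamma(r)=r$. The controller of Theorem~\ref{thm:1} satisfies it with $\zeta=(\xi,\Omega,q)$, $\eta=(s,S,\hth)$ and $\gamma(r)=rN(r)$.

\begin{thm}\label{thm:3}
Suppose that \eqref{mod} holds and let $\theta\ge4\Lambda+1$. Consider maximal solutions that start at $(x_0,0,\eta_0)$ with $x_0>0$.
\begin{enumerate}
\item[(i)] If $\int_0^1r^{-1}\gamma(r)\,dr<+\infty$, there is $r>0$ such that each of these solutions with $x_0<r$ reaches $x=r$, at a time that tends to $+\infty$ as $x_0\to0^+$. Hence the closed loop with output $x$ is not UGAOS.
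\item[(ii)] For every $\gamma$, the ratio $\sup_t x(t)/x_0$ tends to $+\infty$ as $x_0\to0^+$.
\end{enumerate}
\end{thm}

\textbf{Remark:} Let $\gamma$ come from a gain function. By Theorems~\ref{thm:1} and~\ref{thm:3}, a controller of the class \eqref{gen}, \eqref{mod} can make this plant UGAOS for all $\theta$ if and only if \eqref{D} holds. The same condition then suffices for every plant that satisfies Assumption~\ref{A}. By (ii), the exponent $\kappa$ in \eqref{exp} cannot be raised to $1$.

\section{Examples}\label{sec:ex}
\textbf{Example 1.} The role of \eqref{D} can be seen without filters. Take
\[
\dot x=\theta x+u,\qquad u=-(1+\hth)x,\qquad \frac{d\hth}{dt}=\gamma(x^2).
\]
For $x\ne0$ the quantity $\int_1^{x^2}N(r)\,dr+(\theta-1-\hth)^2$ is constant along solutions. If $x(0)\neq0$ and $\theta-1-\hth(0)>0$, the peak $x_{\max}$ of $|x|$ is therefore given by
\[
\int_{x(0)^2}^{x_{\max}^2}N(r)\,dr=(\theta-1-\hth(0))^2 .
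\]
For the standard law $N\equiv1$, the peak exceeds $\theta-1-\hth(0)$ however small $x(0)$ is. The peak tends to zero with $x(0)$ exactly when \eqref{D} holds.

\medskip\noindent
\textbf{Example 2.} The system
\[
\dot x_1=x_2+\theta_1x_2^2+\theta_2u,\qquad\dot x_2=u,\qquad\theta\in\R^2,
\]
is neither matched nor in strict feedback form. With $u=-k_1x_1-k_2x_2$ its linearization has determinant $k_1$ and trace $-(k_2+k_1\theta_2)$. Thus no linear gain, however large, makes the linearization Hurwitz for all $\theta$. Put
\[
y=x_1+(1-\theta_2)x_2+\tfrac12\theta_1x_2^2,\qquad \nu=-(1+\theta_1x_2)y-x_2,\qquad k(x,\theta)=-x_2+\nu .
\]
Then $\dot y=(1+\theta_1x_2)\nu$, $\dot x_2=-x_2+\nu$, and the derivative of $\frac12(y^2+x_2^2)$ is $-x_2^2-\nu^2$, which is negative definite. The eigenvalues at the origin are $(-3\pm\sqrt5)/2$. Assumption~\ref{A} holds with $\omega=1/3$, so one controller gives \eqref{exp} with $\bar\omega>1/3$ for all $\theta\in\R^2$.

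\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:psi}}
Exhaust $\Theta$ by compact convex sets $\Theta_j\subset\operatorname{int}\Theta_{j+1}$. Mollify a large multiple of $\max\{\operatorname{dist}(\cdot,\Theta_j)-r_j,0\}$ with a kernel of small radius $r_j$. This gives a smooth convex $\psi_j\ge0$ that vanishes on $\Theta_j$ and is at least $1$ outside $\Theta_{j+1}$. The sum $\frac12|\theta|^2+\sum_j\psi_j(\theta)$ is locally finite on $\Theta$ and has compact sublevel sets. Subtracting its minimum gives $\psi$.

Let $\theta$ range over a compact set whose closed $r$-neighbourhood lies in $\Theta$, and let $D(\theta,\hth)$ be bounded. Then $|\theta-\hth|$ is bounded. For $|y|\le r$, convexity gives
\[
\nabla\psi(\hth)'y\le\psi(\theta+y)-\psi(\theta)+D(\theta,\hth),
\]
so $\nabla\psi(\hth)$ is bounded. By the definition of $D$, so is $\psi(\hth)$. \hfill$\blacksquare$

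\subsection{Proof of Lemma \ref{lem:nom}}
Let $\phi(t,z,\vartheta)$ be the flow of \eqref{nom}. We claim that there are $M\ge1$ and $\omega_0>\omega$ with
\begin{equation}\label{flow}
|\phi(t,z,\vartheta)|\le M\exp(-\omega_0t)|z|\qquad(t\ge0,\ |z|\le R,\ \vartheta\in K).
\end{equation}
A quadratic Lyapunov function for the linearization at one parameter value gives such an estimate for small $|z|$ and nearby parameters. A finite cover of $K$ gives it for all $\vartheta\in K$ on a ball $|z|<r$. Every other trajectory enters this ball in finite time. By continuous dependence and compactness, the entry times and the trajectories before entry are uniformly bounded for $|z|\le R$, $\vartheta\in K$. Enlarging $M$ gives \eqref{flow}.

(a) Choose $T>0$ with $M\exp(-\omega_0T)\le\frac12$ and put $\bar R:=MR+1$. Let $\ell$ be a Lipschitz constant of $F$ on $\{|z|\le\bar R\}\times K$, and choose $\mu>0$ with $\mu(1+\ell T)T\exp(\ell T)\le\frac12$. Suppose that $|z(\tau)|\le R$. By Gronwall's lemma, $z(t)$ stays within $\frac12$ of $\phi(t-\tau,z(\tau),\vartheta(\tau))$ for $\tau\le t\le\min\{\tau+T,t_1\}$. Hence $|z|<\bar R$ on that interval, and $|z(\tau+T)|\le\frac R2+\frac12\le R$ if $\tau+T\le t_1$. Induction proves (a).

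(b) Choose $b\in(0,1/5]$ with $c:=2\omega+5b<2\omega_0$, and $T>0$ with $M^2\exp((c-2\omega_0)T)\le1$. Put
\[
U(z,\vartheta):=\int_0^T\exp(ct)\,|\phi(t,z,\vartheta)|^2dt .
\]
This function is smooth, and
\[
(\nabla_zU)'F=\exp(cT)|\phi(T,z,\vartheta)|^2-|z|^2-cU\le-cU .
\]
The lower bound on $U$ follows from $|\phi(t,z,\vartheta)|\ge\exp(-\ell t)|z|$. The upper bounds follow from Taylor's formula, since $U(0,\vartheta)=0$ and $\nabla_zU(0,\vartheta)=0$ for all $\vartheta$. \hfill$\blacksquare$

\subsection{Construction of $a,\alpha,\beta$}\label{sec:constr}
Let $K_j:=\{\psi\le j\}$ for $j\ge1$. We divide $[1,+\infty)$ into blocks $[s_j,s_{j+1}]$, starting with $s_1=1$. Block $j$ will stop all solutions whose data are of size at most $j$. The constants below depend on $j$, although most do not carry this index.

\emph{Intervals.} Given $s_j$, put $R_1:=s_j+1$. For $i=1,\dots,p+1$, apply Lemma~\ref{lem:nom}(a) to $K_j$ and the radius $R_i+j+1$ to obtain $\bar R_i$ and $\mu_i$, and put
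\[
R_i^+:=\bar R_i+1,\qquad R_{i+1}:=R_i^++1 .
\]
Set $s_{j+1}:=R_{p+2}$, and note that $s_j\ge j$. We call $(s_j,R_1)$ the \emph{reset interval}, $[R_i,R_i^+]$ the \emph{test intervals}, and $(R_i^+,R_{i+1})$ the \emph{replay intervals}.

\emph{Constants.} Choose $B_0\ge\max\{j,\lambda_0,N(1),\operatorname{diam}K_j\}$ so large that it bounds
\[
|\Phi(x,k(x,\vartheta))|,\qquad|f(x,k(x,\vartheta))+\Phi(x,k(x,\vartheta))\theta|,\qquad\Big|\frac{\partial F}{\partial x}(x,\vartheta)\Big|
\]
for $|x|\le s_{j+1}+j+1$ and $\theta,\vartheta\in K_j$. Put $B:=2B_0^2$ and
\begin{equation}\label{const}
\delta_1:=\frac{\min\{1,\mu_1,\dots,\mu_{p+1}\}}{3B},\quad a_j:=\frac{\delta_1}{B^3},\quad\delta_2:=\frac{(\delta_1/2)^{p+1}}{2\,(p+1)!\,B^{2p}},\quad A:=\frac{32\,jB^2}{a_j\delta_2^3}.
\end{equation}

\emph{Functions.} Let $a=a_j$ on $[R_1,s_{j+1}]$, and interpolate smoothly, with values in $(0,1]$, on the reset intervals. Let $\alpha\ge0$ be smooth and supported in the replay intervals, with integral $\ln A$ over each. Let $\beta\ge0$ be smooth and supported in the reset intervals, with integral $1+(p+1)\ln A$ over that of block $j$.

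Define $P(s):=\exp\int_1^s(\alpha-\beta)$. Then $P(s_{j+1})=\exp(-j)$. On $[R_1,s_{j+1}]$ we have $\alpha P=dP/ds$, and on the reset interval $\alpha=0$. Therefore
\begin{equation}\label{P}
\int_1^\infty\alpha(s)P(s)\,ds\le\sum_{j\ge1}\exp(-j)\le1 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:bd}}
For $\epsilon>0$ the closed loop is smooth. For $\epsilon=0$ it is smooth where $Y>0$. It is continuous everywhere, because
\[
N(m)|\Omega||e|\le(2+|\hth|^2)^{1/2}N(m)|X|^2\le(2+|\hth|^2)^{1/2}\gamma(m),
\]
and it vanishes on $\{Y=0\}$. On compact sets we have $|\dot X|+|\dot q|\le C(|X|+|q|)$. Hence, for $\epsilon=0$, a solution either is constant with $Y=0$ or has $Y>0$ at all times. This gives uniqueness, and we may assume that $m>0$ along the solution.

We work on the maximal interval of existence. The letter $C$ denotes constants that may depend on $\C$ but not on the solution or on $\epsilon$. Put
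\[
\tth:=\theta-\hth,\qquad d:=x-\xi-\Omega\theta=e-\Omega\tth,\qquad z:=\xi+\Omega\hth=x-e .
\]
Direct differentiation gives
\begin{equation}\label{dz}
\dot d=-\lambda d,\qquad\dot z=F(x,\hth)+\lambda e+\Omega\frac{d\hth}{dt},\qquad\dot e=\Phi\tth-\lambda e-\Omega\frac{d\hth}{dt}.
\end{equation}
Solving \eqref{c4} gives
\begin{equation}\label{S}
S(t)=\frac{P(s(t))}{P(s(0))}S(0)+\int_0^t\frac{P(s(t))}{P(s(\tau))}\,a\,[\,\Omega\ \ \xi-x\,]'[\,\Omega\ \ \xi-x\,]\,d\tau .
\end{equation}

\textsl{1st part: the estimate $\hth$ stays in a compact set.} Let $V:=D(\theta,\hth)+\frac12\tth'G\tth$. By \eqref{c4} and \eqref{c5},
\[
\dot V=-aN(m)(\Omega\tth)'e+\tfrac a2|\Omega\tth|^2+\alpha v\Big(\tth'\nabla L(\hth)+\tfrac12\tth'G\tth\Big)-\tfrac12\beta v\,\tth'G\tth .
\]
We have $N\ge1$ and $|\Omega\tth|^2-2(\Omega\tth)'e=|d|^2-|e|^2$. Since $L$ is quadratic, it follows that
\begin{equation}\label{V}
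\dot V\le\tfrac a2N(m)\big(|d|^2-|e|^2\big)+\alpha v\big(L(\theta)-L(\hth)\big).
\end{equation}
We show that the two positive terms have bounded integrals.

Put $c:=(2+|\theta|^2)^{-1}$, so that $|X|^2\ge c|d|^2$. If $d(0)\neq0$, let $y:=q/|d|^2$. Then $\dot y=\lambda m/|d|^2$ and $m^2\ge(y^2+c^2)|d|^4$. As $\lambda\ge1$, we get $|d|^2/m\le\dot y\,|d|^4/m^2\le\dot y/(y^2+c^2)$. Hence
\begin{equation}\label{dm}
\int\frac{|d|^2}{m}\,dt\le\frac{\pi}{c},
\end{equation}
which is also true when $d\equiv0$. Since $N(m)\le N(1)(1+1/m)$ and $\int|d|^2dt\le|d(0)|^2$, we obtain $\int N(m)|d|^2dt\le C$.

Next let $J:=L(\theta)+|d|^2$. Then
\[
\dot J=\tfrac a2|d|^2+(\alpha-\beta)vL(\theta)-2(\lambda_0+\beta v)|d|^2\le(\alpha-\beta)vJ .
\]
Thus $J(t)\le J(0)P(s(t))/P(s(0))$, and \eqref{P} gives $\int\alpha vL(\theta)\,dt\le J(0)/P(s(0))\le C$. Integration of \eqref{V} yields
\begin{equation}\label{budget}
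V(t)+\int_0^t\Big(\tfrac a2N(m)|e|^2+\alpha vL(\hth)\Big)d\tau\le C .
\end{equation}
By Lemma~\ref{lem:psi}, $\hth$ stays in a compact subset of $\Theta$ that depends only on $\C$.

\textsl{2nd part: $s$ and $x$ are bounded.} If $|x|-s\ge2+|\theta|$, then
\[
v\ge(1+|\theta|)(1+|f|^2+|\Phi|^2)\ge|\dot x| .
\]
Hence $|x(t)|-s(t)\le\max\{|x(0)|,2+|\theta|\}$. We can therefore fix $j$, depending only on $\C$, such that at all times
\begin{equation}\label{j}
\theta,\hth(t)\in K_j,\qquad V(t)\le j,\qquad|x(t)|\le s(t)+j,\qquad\max\{s(0),|\Omega(0)|,|d(0)|\}\le j .
\end{equation}
We claim that $s(t)<s_{j+1}$ at all times. Suppose not. Then $s$ crosses the whole of block $j$. Up to the time at which it reaches $s_{j+1}$ we have $|\Phi|\le B_0$. Since $\lambda\ge1$, this gives $|\Omega|\le B_0$. Together with $|d|\le j$ we obtain
\[
|\dot x|,\ |\Omega|,\ |\tth|,\ |e|\le B .
\]
While $s$ is in a test interval, we also have $\alpha=\beta=0$, $a=a_j$, $\lambda=\lambda_0$ and $|\dot\Omega|\le B$.

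\emph{Each test interval produces a prediction error.} Fix $i\in\{1,\dots,p+1\}$. When $s$ first equals $R_i$, we have $|x|\le R_i+j$. When $s$ first equals $R_i^+$, we have $|x|\ge R_i^+$, because otherwise $v$ would vanish near that time. So there is a compact time interval $I_i$, during which $s\in[R_i,R_i^+]$ and $|x|\ge R_i+j$, that begins with $|x|=R_i+j$ and ends with $|x|\ge R_i^+$. Its length is at least $1/B$. On $I_i$ we have $m\ge1$, and therefore
\[
\Big|\frac{d\hth}{dt}\Big|\le a_jN(1)|\Omega||e|\le a_jB^3=\delta_1\le\mu_i .
\]
Suppose that $|e|\le\delta_1$ throughout $I_i$. Then \eqref{dz} gives $|\dot z-F(z,\hth)|\le3B\delta_1\le\mu_i$. Moreover, $|z|\le R_i+j+1$ at the beginning of $I_i$ and $|z|\ge R_i^+-1=\bar R_i$ at its end. This contradicts Lemma~\ref{lem:nom}(a). Hence $|e(t_i)|>\delta_1$ for some $t_i\in I_i$.

The reset interval has been crossed by the time $t_i$, so $|d(t_i)|\le j/A\le\delta_1/2$. Consequently
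\begin{equation}\label{diag}
|\Omega(t_i)\tth(t_i)|\ge\delta_1/2 .
\end{equation}

\emph{Later estimates do not repeat the error.} Let $i<\nu\le p+1$. Between $I_i$ and $t_\nu$ the variable $s$ crosses at least one replay interval and no reset interval. By \eqref{S},
\[
G(t_\nu)\ge Aa_j\int_{I_i}\Omega'\Omega\,d\tau .
\]
Put $g(\tau):=|\Omega(\tau)\tth(t_\nu)|$. Since $V(t_\nu)\le j$, we get from \eqref{const}
\[
\int_{I_i}g^2\,d\tau\le\frac{2j}{Aa_j}=\frac{\delta_2^3}{16B^2}.
\]
The function $g$ is $B^2$-Lipschitz on $I_i$. If $g(t_i)>\delta_2$, then $g\ge\delta_2/2$ on a subinterval of $I_i$ of length $\delta_2/(2B^2)$, and the integral is at least $\delta_2^3/(8B^2)$. This is impossible, so
\begin{equation}\label{upper}
|\Omega(t_i)\tth(t_\nu)|\le\delta_2\qquad(i<\nu).
\end{equation}

\emph{Contradiction.} Let $y_i\in\R^n$ be the unit vector in the direction of $\Omega(t_i)\tth(t_i)$. Consider the square matrix $H$ of order $p+1$ with entries
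\[
H_{i\nu}:=y_i'\,\Omega(t_i)\,\tth(t_\nu).
\]
It is the product of a $(p+1)\times p$ matrix and a $p\times(p+1)$ matrix, so $\det H=0$. All its entries have modulus at most $B^2$, and every permutation other than the identity uses an entry above the diagonal. By \eqref{diag}, \eqref{upper} and \eqref{const},
\[
\det H\ge(\delta_1/2)^{p+1}-(p+1)!\,\delta_2B^{2p}>0 .
\]
This contradiction proves that $s(t)<s_{j+1}$.

\textsl{3rd part: the remaining states.} By \eqref{j}, $x$ is bounded. Then so are $\Omega$ and $\xi=x-\Omega\theta-d$. Almost everywhere,
\begin{equation}\label{q}
\frac{d}{dt}|q|\le\lambda(m-2|q|)\le\lambda\big(|X|^2+\epsilon-|q|\big),
\end{equation}
so $q$ is bounded. All these bounds depend only on $\C$. By \eqref{S}, $S$ stays in a compact subset of $\mathbb S^{p+1}$ on bounded time intervals. The solution therefore exists for all $t\ge0$. Finally, since $s$ is bounded, $a(s)$ is bounded away from zero and $\int\alpha v\,dt\le C$. Now \eqref{budget} gives $\int_0^\infty w\,dt\le C$. We take $K=K_j$. \hfill$\blacksquare$

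\subsection{Proof of Lemma \ref{lem:Z}}
We first bound the speed of adaptation. Since $L$ is a non-negative quadratic function with Hessian $G$, we have $(y'\nabla L(\hth))^2\le2L(\hth)\,y'Gy$ for all $y\in\R^p$. Taking $y=(\nabla^2\psi+G)^{-1}\nabla L(\hth)$ gives
\[
|y|^2\le y'(\nabla^2\psi+G)y\le2L(\hth).
\]
Also $N(m)|\Omega|^2\le\gamma(m)\le C$. Hence \eqref{c5} and \eqref{w} give
\begin{equation}\label{speed}
\Big|\frac{d\hth}{dt}\Big|\le N(m)|\Omega||e|+\alpha v\sqrt{2L(\hth)}\le C\sqrt w+w .
\end{equation}

Apply Lemma~\ref{lem:nom}(b) with the set $K$ of Lemma~\ref{lem:bd} and with a bound $R$ for $|z|$. By Lemma~\ref{lem:bd} we have $\lambda_0\le\lambda\le C$ and $|\Phi|\le C|x|\le C(|z|+|e|)$. Using \eqref{dz} we get
\begin{align*}
\frac{d}{dt}U(z,\hth)&\le-(2\omega+5b)U+C|z||e|+C\big(|z||\Omega|+|z|^2\big)\Big|\frac{d\hth}{dt}\Big|,\\
\frac{d}{dt}|e|^2&\le C|z||e|+C|e|^2+2|e||\Omega|\Big|\frac{d\hth}{dt}\Big|,\\
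\frac{d}{dt}|\Omega|^2&\le-\lambda_0|\Omega|^2+C\big(|z|^2+|e|^2\big).
\end{align*}
Put $Z_0:=U(z,\hth)+|e|^2+c_1|\Omega|^2$ with $c_1>0$ small. Since $x=z+e$ and $\xi=z-\Omega\hth$, we have $C^{-1}|X|^2\le Z_0\le C|X|^2$. Young's inequality and $\lambda_0\ge2\omega+5b$ give
\[
\dot Z_0\le-(2\omega+4b)Z_0+C|e|^2+C\Big|\frac{d\hth}{dt}\Big|Z_0 .
\]
By \eqref{speed} and Young's inequality again,
\begin{equation}\label{Z0}
\dot Z_0\le-(2\omega+3b)Z_0+C|e|^2+CwZ_0 .
\end{equation}
As $Z_0\le C$ and $|e|^2\le w$, we have $\dot Z_0\le-bZ_0+Cw$. Since $w$ is integrable, $Z_0(t)\to0$ and
\begin{equation}\label{L2}
\int_0^\infty|X|^2dt\le C|X(0)|^2+C\int_0^\infty w\,dt\le C .
\end{equation}

Now put $Z:=Z_0+c_2|q|$ with $c_2>0$ small. Then $Z$ is comparable to $Y^2$. By \eqref{q} and \eqref{Z0}, almost everywhere,
\begin{equation}\label{Z1}
\dot Z\le-(2\omega+2b)Z+C|e|^2+CwZ+C\epsilon .
\end{equation}
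For $\epsilon=0$ this gives $\int_0^\infty Z\,dt\le C$, as above. Suppose that $Z>C_1\epsilon$, where $C_1$ is so large that the last term of \eqref{Z1} is at most $bZ$. Then $m\le C_2Z$ for a constant $C_2\ge1$. The monotonicity of $N$ and $\gamma$ gives
\[
|e|^2\le\frac{w}{N(m)}\le\frac{w}{N(C_2Z)}=\frac{C_2Zw}{\gamma(C_2Z)}\le\frac{C_2Zw}{\gamma(Z)} .
\]
Moreover $wZ\le CwZ/\gamma(Z)$, because $Z$ is bounded. Inserting these bounds in \eqref{Z1} gives \eqref{Zineq}. \hfill$\blacksquare$

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}
Regularity and uniqueness were established in the proof of Lemma~\ref{lem:bd}. Property (ii) holds for all $\epsilon\in[0,1]$ by Lemma~\ref{lem:bd}, \eqref{S} and \eqref{L2}. Lemma~\ref{lem:Z} gives $x(t)\to0$.

\emph{The KL estimate.} Let $\epsilon=0$ and $Y(0)>0$, so that $Z>0$ at all times. By \eqref{D} and $N\ge1$, the function $\Gamma(r):=\int_1^rN(y)\,dy$ is an increasing bijection from $(0,+\infty)$ onto $\R$. Multiplying \eqref{Zineq} by $N(Z)=\gamma(Z)/Z$ gives
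\[
\frac{d}{dt}\Gamma(Z)\le Cw .
\]
Since $\int_0^\infty w\,dt\le C$, there is a constant $C_3$ such that
\[
Z(t)\le\rho(Z(\tau))\quad(0\le\tau\le t),\qquad\rho(r):=\Gamma^{-1}(\Gamma(r)+C_3).
\]
With $\rho(0):=0$ we have $\rho\in K_\infty$, because $\Gamma(r)\to-\infty$ as $r\to0^+$. The minimum of $Z$ on $[0,t]$ is at most $Z(0)$. It is also at most $C/(1+t)$, since both $Z$ and its integral are bounded by constants. Therefore
\[
Z(t)\le\rho\Big(\sqrt{CZ(0)/(1+t)}\Big).
\]
This proves (iii). It also shows that there are no equilibria with $Y>0$, which completes (i).

\emph{The exponential estimates.} Assume \eqref{E} and let $\epsilon\in[0,1]$. Let $\bar Z>0$ and $W>0$ be bounds for $Z$ and $\int_0^\infty w\,dt$, depending only on $\C$. Choose $\kappa_1\in[\kappa,1)$ with $2\bar\omega:=\kappa_1(2\omega+b)>2\omega$, and define $\delta>0$ by $\exp(-\delta W)=\kappa_1$. Let $C$ be the constant of Lemma~\ref{lem:Z}. By \eqref{E} there is $C_\delta>0$ such that
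\[
\frac{C}{\gamma(r)}\le C_\delta+\delta\ln\frac{\bar Z}{r}\qquad(0<r\le\bar Z).
\]
Suppose that $Z(\tau)>0$ and $Z>C\epsilon$ on $(\tau,t]$. By \eqref{Zineq}, the function $y:=\ln(\bar Z/Z)\ge0$ satisfies there
\[
\dot y+\delta wy\ge2\omega+b-C_\delta w .
\]
The integrating factor $\exp(\delta\int_\tau w)$ takes values in $[1,1/\kappa_1]$. Hence
\[
y(t)\ge\kappa_1\big(y(\tau)+(2\omega+b)(t-\tau)\big)-C_\delta W .
\]
Since $\kappa\le\kappa_1$ and $Z\le\bar Z$, this gives
\begin{equation}\label{fin}
Z(t)\le C_4\,Z(\tau)^\kappa\exp(-2\bar\omega(t-\tau)),
\end{equation}
with $C_4$ independent of $\epsilon$. For $\epsilon=0$ take $\tau=0$ to obtain \eqref{exp}.

For $\epsilon>0$, estimate \eqref{prac} is immediate if $Z(t)\le C\epsilon$. Otherwise let $\tau\ge0$ be the least time for which $Z>C\epsilon$ on $(\tau,t]$. Then $\tau=0$ or $Z(\tau)=C\epsilon$, and in both cases \eqref{fin} gives \eqref{prac}.

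\emph{Lyapunov stability.} Let $\epsilon=0$, and let $\chi(0)$ tend to an equilibrium with $\hth=\theta$. Then $V(0)\to0$, and $\sup_tY(t)\to0$ by (iii). In particular, for $\chi(0)$ close enough, $|x|<1<s$ at all times, so $v=0$ and $s$ is constant. By \eqref{V}, \eqref{dm} and $m\le Y^2$,
\[
V(t)+\frac{a(s(0))}{2}\int_0^tw\,d\tau\le V(0)+\frac{\pi}{2}\,(2+|\theta|^2)\,\gamma\big(\sup_\tau Y(\tau)^2\big)\longrightarrow0 .
\]
Thus $\sup_t|\tth(t)|\to0$ and $\int_0^\infty w\,dt\to0$. By \eqref{L2} and \eqref{c4}, $\sup_t|S(t)-S(0)|\to0$ as well. This proves (v). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:3}}
Choose $r_0>0$ such that \eqref{mod} holds on a neighbourhood of the set $\{|\zeta|\le x\le r_0,\ |\eta-\eta_0|\le r_0\}$. Let $r\in(x_0,r_0]$ satisfy
\begin{equation}\label{r}
\Lambda\int_{x_0}^r\frac{\gamma(2y)}{y}\,dy<r_0 .
\end{equation}
As long as $|\zeta|\le x\le r$ and $|\eta-\eta_0|\le r_0$, we have
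\[
(2\Lambda+1)x\le\dot x\le(\theta+2\Lambda)x,\qquad|\dot\zeta|\le2\Lambda x\le\dot x,\qquad|\dot\eta|\le\Lambda\gamma(2x)\frac{\dot x}{x}.
\]
Integration gives $|\zeta|\le x-x_0<x$ and, by \eqref{r}, $|\eta-\eta_0|<r_0$. The solution therefore leaves this region through $x=r$, at a finite time that is at least $(\theta+2\Lambda)^{-1}\ln(r/x_0)$.

Under the Dini condition, one small $r$ satisfies \eqref{r} for all $x_0\in(0,r)$. This proves (i). For (ii), fix $M>1$ and take $r=Mx_0$. The left side of \eqref{r} is at most $\Lambda\gamma(2Mx_0)\ln M$, so \eqref{r} holds for all small $x_0$. \hfill$\blacksquare$

\section{Conclusions}
For smooth, linearly parameterized plants with an open convex parameter set, a smooth nominal feedback that is globally asymptotically and locally exponentially stabilizing is enough for adaptive regulation with KL guarantees at every parameter value. The controller is time-invariant and finite-dimensional, its states are bounded, and it needs no PE. Within the class \eqref{gen}, \eqref{mod}, the restriction to a ball of parameters in \cite{KAK} is thus a matter of the regularity of the update law. It cannot be avoided in general under Dini's condition, and it disappears for every gain function that violates this condition.

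The results concern the disturbance-free problem. An update law that satisfies \eqref{D} is sensitive to noise near the origin, and we claim neither robustness nor convergence of $\hth$. The functions $a,\alpha,\beta$ of Section~\ref{sec:constr} are very conservative, and the overshoot constant $M$ may be large. We do not know whether the KL estimate \eqref{KL} can be achieved for all plants whose nominal feedback is only asymptotically stabilizing.

\begin{thebibliography}{99}
\bibitem{BS} N. M. Boffi and J.-J. E. Slotine, ``Implicit Regularization and Momentum Algorithms in Nonlinearly Parameterized Adaptive Control and Prediction'', \emph{Neural Computation}, 33, 2021, 590--673.
\bibitem{CKW} A. Chaillet, I. Karafyllis and Y. Wang, ``Robust Output Stability and Input-to-Output Stability Based on Output Dissipation'', arXiv:2506.10479.
\bibitem{CJ} G. Chowdhary and E. Johnson, ``Concurrent Learning for Convergence in Adaptive Control Without Persistency of Excitation'', \emph{Proceedings of the 49th IEEE Conference on Decision and Control}, 2010.
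\bibitem{IS} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}, Prentice-Hall, 1996.
\bibitem{KAK} I. Karafyllis, A. Aslanidis and M. Krstic, ``Adaptive Regulation with Global KL Guarantees'', arXiv:2301.04300.
\bibitem{KC} I. Karafyllis and A. Chaillet, ``Lyapunov Conditions for Uniform Asymptotic Output Stability and a Relaxation of Barb\u{a}lat's Lemma'', \emph{Automatica}, 132, 2021, 109792.
\bibitem{KKK20} I. Karafyllis, M. Kontorinaki and M. Krstic, ``Adaptive Control by Regulation-Triggered Batch Least Squares'', \emph{IEEE Transactions on Automatic Control}, 65, 2020, 2842--2855.
\bibitem{KK18} I. Karafyllis and M. Krstic, ``Adaptive Certainty-Equivalence Control With Regulation-Triggered Finite-Time Least-Squares Identification'', \emph{IEEE Transactions on Automatic Control}, 63, 2018, 3261--3275.
\bibitem{KK24} I. Karafyllis and M. Krstic, ``Global Stability Notions to Enhance the Rigor and Robustness of Adaptive Control'', arXiv:2410.16691.
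\bibitem{Kr} G. Kreisselmeier, ``Adaptive Observers with Exponential Rate of Convergence'', \emph{IEEE Transactions on Automatic Control}, 22, 1977, 2--8.
\bibitem{K96} M. Krstic, ``Invariant Manifolds and Asymptotic Properties of Adaptive Nonlinear Stabilizers'', \emph{IEEE Transactions on Automatic Control}, 41, 1996, 817--829.
\bibitem{KKK} M. Krstic, I. Kanellakopoulos and P. Kokotovic, \emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.
\bibitem{LS} B. T. Lopez and J.-J. E. Slotine, ``Universal Adaptive Control of Nonlinear Systems'', arXiv:2012.15815.
\bibitem{MQM} F. Mazenc, M. de Queiroz and M. Malisoff, ``Uniform Global Asymptotic Stability of a Class of Adaptively Controlled Nonlinear Systems'', \emph{IEEE Transactions on Automatic Control}, 54, 2009, 1152--1158.
\bibitem{MS} D. E. Miller and M. T. Shahab, ``Classical Pole Placement Adaptive Control Revisited: Linear-Like Convolution Bounds and Exponential Stability'', \emph{Mathematics of Control, Signals, and Systems}, 30, 2018.
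\bibitem{PP} J.-B. Pomet and L. Praly, ``Adaptive Nonlinear Regulation: Estimation from the Lyapunov Equation'', \emph{IEEE Transactions on Automatic Control}, 37, 1992, 729--740.
\bibitem{PBPJ} L. Praly, G. Bastin, J.-B. Pomet and Z. P. Jiang, ``Adaptive Stabilization of Nonlinear Systems'', in \emph{Foundations of Adaptive Control} (P. V. Kokotovic, ed.), Springer, 1991.
\bibitem{SZK} Y. Song, K. Zhao and M. Krstic, ``Adaptive Control With Exponential Regulation in the Absence of Persistent Excitation'', \emph{IEEE Transactions on Automatic Control}, 62, 2017, 2589--2596.
\end{thebibliography}
\end{document}
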